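# THE SQUARE-ROOT SAMPLE THRESHOLD FOR WEAK LEARNING OF PRODUCT CLASSES

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does it take for weak accuracies to multiply? Dewasurendra showed that if each of $r$ classes has optimal weak accuracy $1/k$, then the accuracy of their Cartesian product tends to $k^{-r}$. Suppose every factor already has accuracy $1/k$ at $n$ examples. For fixed $r\ge2$, large $k$ and $n\ge k$, we show that the worst-case sample size for inverse-polynomial product accuracy is $n\sqrt k$, up to logarithmic factors in $k$.

For all $m\ge n\ge k\ge2$, we construct a class that attains its optimal accuracy $1/k$ at $n$ examples, while its square has accuracy

$$O\big(\exp(-c\,n\sqrt k/m)\big)$$

at $m$ examples. Conversely, for fixed $r$ and large $k$, $O(n\sqrt k\log^2k)$ examples always give accuracy at least $k^{-7r}$. Two factors reach $(1-o(1))k^{-2}$ once $k\to\infty$ and $m/(n\sqrt k)\to\infty$. Many factors can take longer to reach their limit. For fixed $\varepsilon\in(0,1)$ and $r\ge64/\varepsilon^2$, large $k$ and $n\ge k$, the accuracy at $nk^{1-\varepsilon}$ examples can be at most $k^{-(1+\varepsilon/4)r}$.

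The main construction hides a key that leaks only through birthday collisions. The matching learner turns average accuracy into accuracy at most individual test points.

## 1 Introduction

The direct-sum questions of Hanneke et al. (2024) concern the cost of learning several tasks from a common sample. Let $K(\mathcal H)$ be the least list size with which $\mathcal H$ is PAC learnable. Let $\gamma_m(\mathcal H)$ be the best worst-case expected accuracy of a single prediction from $m$ examples. For finite list numbers, Dewasurendra (2026) proved that the optimal $L$-list error of a product tends to $(1-L/\prod_jK(\mathcal H_j))_+$. In particular,

$$\lim_{m\to\infty}\gamma_m\Big(\bigotimes_j\mathcal H_j\Big)=\prod_j\lim_{m\to\infty}\gamma_m(\mathcal H_j)=\prod_j\frac1{K(\mathcal H_j)}.\tag{1}$$

That paper also shows that accuracies multiply at every sample size in finite games with known, independent coordinates. The two results suggest a stronger one: a product should be near its limiting accuracy soon after its factors reach theirs.

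The paper's finite-sample guarantee does not decide this, because it passes through list learners for the factors. Consider all functions from $n(k-1)$ points to $4k$ labels. Memorization has accuracy at least $1/k$ from $n$ examples, but the $k$-list error stays at least $1/2$ up to $n(k-1)/3$ examples. An argument through lists can therefore cost a factor of order $k$.

We show that the stronger statement is false, and that the true overhead for avoiding collapse is about $\sqrt k$. At $nk^{1/2-\varepsilon}$ examples, the square of a class with accuracy $1/k$ can have accuracy $\exp(-\Omega(k^\varepsilon))$. At $nk^{1/2+\varepsilon}$ examples, every product of a fixed number of such classes has inverse-polynomial accuracy.

The obstruction is that two weak learners may succeed on disjoint parts of the domain. In our construction a secret key determines these parts. Training on one part would reveal the key, but the learner cannot tell which examples lie in it. The key has $\Theta(n)$ bits and leaks only through roughly $m^2/(nk)$ collisions. This gives the square root.

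For the converse, one can train each factor on the examples that earlier factors get right. This gives overhead $k^{1-2^{1-r}}$ and settles two factors. Keeping the square root for every $r$ needs a different argument, based on a dichotomy for rare events under product measures.

**Contributions.**

1. For $m\ge n\ge k$, we construct a class that is optimally learned at $n$ examples and whose square has accuracy exponentially small in $n\sqrt k/m$.
2. For every fixed number of factors and large $k$, we show that this collapse ends at $O(n\sqrt k\log^2k)$ examples.
3. We show that the overhead for reaching a constant fraction of (1) has exponent $1/2$ for two factors, and an exponent that tends to one as the number of factors grows.

## 2 Setting

All domains and label sets are countable. Learners may be randomized and improper. A realizable distribution $P$ is the law of $(X,h(X))$ for some marginal $X\sim D$ and target $h\in\mathcal H$.

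Write $\mathfrak R_L(m;\mathcal H)$ for the minimax probability that a list of size $L$, learned from $m$ examples, misses the label of a fresh example. Then $\gamma_m=1-\mathfrak R_1(m)$ is nondecreasing in $m$, and $K(\mathcal H)$ is the least $L$ with $\mathfrak R_L(m;\mathcal H)\to0$. Choosing a random entry of a list gives

$$1-\mathfrak R_L(m;\mathcal H)\le L\,\gamma_m(\mathcal H).\tag{2}$$

The product $\bigotimes_j\mathcal H_j$ consists of the maps $(x_j)_j\mapsto(h_j(x_j))_j$, and $\mathcal H^r$ is the $r$-fold power. A prediction counts only if every coordinate is right. The coordinates of an instance may have any joint law.

Let $n\ge1$ and $k\ge2$ be integers. A class is **$(n,k)$-weak** if some learner has expected accuracy at least $1/k$ from $n$ examples under every realizable distribution. It is **$(n,k)$-saturated** if also $K(\mathcal H)=k$. By (1), a saturated class has $\gamma_m(\mathcal H)=1/k$ for all $m\ge n$, and $\gamma_m(\mathcal H^r)$ increases to $k^{-r}$.

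We use two facts about $\xi\sim\mathrm{Bin}(m,\alpha)$:

$$\mathbb P\{\xi\ge t\}\le2^{-t}\quad(t\ge6m\alpha),\qquad\qquad\alpha\,\mathbb P\{\xi<a\}\le a/m\quad(a\in\mathbb N).\tag{3}$$

The first is a Chernoff bound. The second follows by summing the identity $\alpha\,\mathbb P\{\xi=i\}=\frac{i+1}{m+1}\mathbb P\{\mathrm{Bin}(m+1,\alpha)=i+1\}$ over $i<a$.

## 3 The square-root threshold

**Theorem 1 (Collapse).** *There are absolute constants $c,C>0$ with the following property. For all integers $m\ge n\ge k\ge2$, there is an $(n,k)$-saturated class $\mathcal H$ with finitely many labels such that, for all $r\ge2$ and $L\ge1$,*

$$1-\mathfrak R_L(m;\mathcal H^r)\le CL\exp\Big(-c\,\frac{n\sqrt k}{m}\Big).$$

The hard marginal is fixed and may be revealed to the learner. Thus independence of the coordinates cannot be dropped from the fixed-marginal theorem of Dewasurendra (2026), even at a polynomial loss in accuracy.

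**Theorem 2 (Recovery).** *Let $\mathcal H_1,\dots,\mathcal H_r$ be $(n,k)$-weak.*

*(a) With $p=k^{-2^{1-r}}$, every $m\ge1$ satisfies*

$$\gamma_{rm}\Big(\bigotimes_j\mathcal H_j\Big)\ge k^{-r}\Big(1-6rp-\frac{4r\,nkp}{m}\Big).$$

*(b) There is a constant $C_r$ such that, whenever $k\ge C_r$ and $m\ge C_r\,n\sqrt k\ln^2k$,*

$$\gamma_m\Big(\bigotimes_j\mathcal H_j\Big)\ge k^{-7r}.$$

**Corollary 3 (Threshold).** *Fix $r\ge2$ and $0<\varepsilon<1/2$, and let $k\to\infty$ with $n\ge k$. The infimum of $\gamma_m(\mathcal H^r)$ over $(n,k)$-saturated classes is at most $\exp(-\Omega(k^\varepsilon))$ for $m\le nk^{1/2-\varepsilon}$. For $m\ge nk^{1/2+\varepsilon}$ it is at least $k^{-7r}$, and it equals $(1-o(1))k^{-2}$ if $r=2$.*

For two factors only one logarithm separates the bounds. For large $k$ and $n\ge k$, the worst-case sample size for accuracy $k^{-2}/2$ is $\Omega(n\sqrt k/\ln k)$ and $O(n\sqrt k)$.

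## 4 Proof of the collapse theorem

There are three steps. We first build colorings whose key can be recovered from any spread-out distribution that avoids one color. We then use them to define two weakly learnable factors. Finally, we show that a diagonal marginal on the product conceals the key.

### 4.1 Hidden colorings and collisions

Call a distribution *$N$-spread* if every set of at most $N$ points has mass less than $1/2$.

**Lemma 4 (Hidden colorings).** *Let $Z$ and $\mathcal K$ be finite sets, $r\ge2$, $1\le N\le|Z|$, and $\ell=\lceil8r\ln(6|Z|/N)\rceil$. Assume $r|\mathcal K|^\ell<2^N$. There are colorings $\chi_\kappa:Z\to[r]$, for $\kappa\in\mathcal K$, and a decoder for each color $j$, with the following property. If $\nu$ is $N$-spread and $\nu(\chi_\kappa=j)\le1/(8r)$, then the decoder outputs $\kappa$ with probability at least $1/(2\ell)$ from $\lceil128r^2\ln(4|\mathcal K|)\rceil$ draws of $\nu$.*

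*Proof.* Choose all colors independently and uniformly. Fix $j$ and $\ell$ distinct keys. Call a point light if at most $\ell/(2r)$ of these keys give it color $j$. A point is light with probability at most $e^{-\ell/(8r)}\le N/(6|Z|)$. By (3) and a union bound, some choice of colorings has fewer than $N$ light points for every $j$ and every set of $\ell$ keys. Fix it.

If $\ell$ keys all had $\nu(\chi_\kappa=j)\le1/(4r)$, Markov's inequality would give their light points mass at least $1/2$. So an $N$-spread $\nu$ admits fewer than $\ell$ such keys.

The decoder chooses uniformly among the keys for which color $j$ has empirical frequency at most $3/(16r)$. By Hoeffding's inequality, with probability at least $1/2$ all frequencies are within $1/(16r)$ of their means. The candidates then include $\kappa$ and number fewer than $\ell$. □

**Lemma 5 (Copying).** *Partition the domain into cells. Suppose $E$ meets at most $N$ cells and the target is constant on the part of $E$ in each cell. From $n'$ examples, copying the label of the first example in the test point's cell has accuracy at least $D(E)^2n'/(N+n')$.*

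*Proof.* Let cell $a$ have mass $d_a$, of which $e_a$ lies in $E$. Sum over the cells with $e_a>0$. The accuracy is at least

$$\sum_a\frac{e_a^2}{d_a}\big(1-(1-d_a)^{n'}\big)\ge\sum_a\frac{n'e_a^2}{1+n'd_a}\ge\frac{n'D(E)^2}{N+n'},$$

where the last step is Cauchy–Schwarz. □

**Lemma 6 (Merging factors).** *Let $\mathcal H_1,\dots,\mathcal H_r$ be $(n,k)$-weak classes with a common finite domain $\mathcal X$ and finite label sets. There is an $(n,k)$-saturated class $\mathcal H$ with finitely many labels such that $\gamma_m(\mathcal H^{r'})\le\gamma_m(\bigotimes_j\mathcal H_j)$ for all $m$ and all $r'\ge r$.*

*Proof.* Make the label sets disjoint, and view the concepts as functions on $\mathcal X\times\mathbb N$ that ignore the second coordinate. Take their union, and add all functions from $\mathcal X\times\mathbb N$ to $k$ new labels.

One example identifies the part containing the target, and guessing has accuracy $1/k$ on the new part. Hence $\mathcal H$ is $(n,k)$-weak. The old parts are finite and the new part has list number $k$, so $K(\mathcal H)=k$. For the inequality, restrict the $j$-th target to $\mathcal H_j$ and hold any further coordinates fixed. □

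### 4.2 Two weakly learnable factors

Set

$$d=\Big\lfloor\frac{n\sqrt k}{10^4m}\Big\rfloor,\qquad q=2^d,\qquad N=\Big\lfloor\frac{nk}{500d}\Big\rfloor,\qquad b=\Big\lfloor\frac n{1000}\Big\rfloor.$$

We may assume that $d$ exceeds a large absolute constant. Otherwise Theorem 1 holds for $[k]^{\mathbb N}$ by the choice of $C$. Since $n\ge k\ge10^8d^2$, these parameters satisfy

$$N\ge\max\{m,nd\},\qquad\frac b{4d}\ge\max\Big\{d,\frac{6m^2}N\Big\}.\tag{4}$$

The domain is $\mathcal X=[N]\times[q]$, and $a(x)\in[N]$ is the cell of $x$. The labels are $\mathbb Z_q$, and there are $2^b$ keys. Apply Lemma 4 with $Z=\mathcal X$ and $r=2$. Here $\ell\le12d$, so its hypothesis follows from $N\ge nd$. Its decoder uses at most $n/2$ examples.

Next choose masks $\phi_\kappa:\mathcal X\to\mathbb Z_q$ such that, for all distinct $\kappa,\kappa'$ and all $s\in\mathbb Z_q^N$,

$$\big|\{x:\phi_\kappa(x)-\phi_{\kappa'}(x)=s_{a(x)}\}\big|<2dN.\tag{5}$$

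For uniformly random masks each count is binomial with mean $N$. The total failure probability is at most $2^{2b}q^N2^{-2dN}<1$, so such masks exist.

For $j\in\{1,2\}$, let $\mathcal H_j$ consist of the functions

$$h^j_{\kappa,s}(x)=s_{a(x)}+\phi_\kappa(x)\,\mathbf 1\{\chi_\kappa(x)\ne j\},\qquad\kappa\in\mathcal K,\ s\in\mathbb Z_q^N.$$

We claim that $\mathcal H_j$ is $(n,k)$-weak. Put $n'=\lfloor n/2\rfloor$. Every marginal $D$ and target fall under one of three cases.

1. If $D(\chi_\kappa=j)\ge1/16$, apply Lemma 5 to the unmasked set $E=\{\chi_\kappa=j\}$.
2. If $D$ is not $N$-spread, apply Lemma 5 with singleton cells and $D(E)\ge1/2$.
3. Otherwise, half of the sample yields $\kappa$ with probability at least $1/(24d)$. Subtract the decoded mask term from the other half, apply Lemma 5 with $E=\mathcal X$, and add the mask term back at the test point.

Running one of these three rules at random has accuracy at least

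$$\frac13\cdot\frac1{24d}\cdot\frac{n'}{2N}\ge\frac n{500Nd}\ge\frac1k.$$

### 4.3 Concealing the key

Put $\delta=q^{-1/3}$. Say that $\kappa$ *fits* a function $g:\mathcal X\to\mathbb Z_q$ if, for some $s$, we have $g(x)=\phi_\kappa(x)+s_{a(x)}$ on at least a $\delta$ fraction of $\mathcal X$.

At most $q$ keys fit any $g$. Indeed, suppose that $t=\lceil2/\delta\rceil\le q$ keys did. By (5), their agreement sets have pairwise intersections of density at most $2d/q$. Their union would have density at least $t\delta-t^2d/q>1$.

*Proof of Theorem 1.* Let the product instance be $(x,x)$ with $x$ uniform on $\mathcal X$. Draw $\kappa,s^1,s^2$ independently and uniformly, and use the target $(h^1_{\kappa,s^1},h^2_{\kappa,s^2})$. Exactly one coordinate is masked at each $x$, so the two labels sum to

$$s^1_{a(x)}+s^2_{a(x)}+\phi_\kappa(x).$$

It suffices to bound the average accuracy of a deterministic learner. Let $g(x)$ be the sum of its two predictions at $(x,x)$. Its accuracy is at most $\delta+\mathbb P\{\kappa\text{ fits }g\}$.

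Let $R$ count the training points whose cell was visited earlier. It is dominated by $\mathrm{Bin}(m,m/N)$, so (3) and (4) give $\mathbb P\{R\ge b/(4d)\}\le2^{-d}$.

Condition on training points with $R<b/(4d)$, and on the label pair at the first visit to each cell. These pairs are uniform and independent whatever the key, so $\kappa$ remains uniform. The other labels take at most $q^{2R}\le2^{b/2}$ values, and each value determines $g$. Therefore $\kappa$ fits $g$ with conditional probability at most $2^{b/2}q\,2^{-b}\le2^{-d}$.

We conclude that $\gamma_m(\mathcal H_1\otimes\mathcal H_2)\le3\cdot2^{-d/3}$. Lemma 6 and (2) finish the proof. □

## 5 Recovery above the threshold

We identify a list predictor with the set of labeled examples it covers. Its width is the largest number of labels it lists at one instance.

### 5.1 Filtering through short lists

**Lemma 7 (Partial cover).** *For an $(n,k)$-weak class, $2nT$ examples suffice to learn a list of width at most $T$ whose expected mass is at least $(T/k)(1-3T/k)$.*

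*Proof.* Use $T$ rounds with $2n$ fresh examples each. If at least $n$ of them are uncovered, train on the first $n$ and add the resulting hypothesis to the list.

When the covered mass is $\alpha$, Markov's inequality shows that training occurs with probability at least $1-2\alpha$. The expected gain is thus at least $(1-\alpha)(1-2\alpha)/k\ge(1-3\alpha)/k$. If the final expected mass is below $T/k$, then so is every earlier one, and summing the gains proves the claim. □

*Proof of Theorem 2(a).* Assume $6p\le1$, since the bound is otherwise trivial. Let $T_j=\lceil kp^{2^{j-1}}\rceil\le2kp^{2^{j-1}}$.

At stage $j$, draw $m$ fresh examples and keep those covered by the lists of all earlier factors. If at least $2nT_j$ remain, apply Lemma 7 to their $j$-th coordinates. Otherwise use the empty list. The retained examples come from a conditional distribution that is still realizable.

Let $\alpha_j$ be the expected mass covered in all of the first $j$ factors, with $\alpha_0=1$. By (3),

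$$\alpha_j\ge\frac{T_j}k(1-6p)\Big(\alpha_{j-1}-\frac{2nT_j}m\Big).$$

Put $\pi_j=\prod_{i\le j}(T_i/k)\ge p^{2^j-1}$. Then $T_j/\pi_{j-1}\le2kp$, and induction gives $\alpha_j/\pi_j\ge1-j(6p+4nkp/m)$. Choosing one entry of each list independently has accuracy at least $\alpha_r/\prod_jT_j=k^{-r}\alpha_r/\pi_r$. □

### 5.2 A dichotomy for rare events

In the rest of this section $k$ is large, $\theta=k^{-1/2}$, and $B=\lceil256\sqrt k\ln k\rceil$.

Let $g:\Omega^n\to[0,1]$ and let $\mu$ be a distribution on $\Omega$. Draw $n$ pools of $B'$ independent points each from $\mu$. The *pool average* $\hat g$ averages $g$ over all ways to take its $i$-th argument from the $i$-th pool. Write $\hat g^{i,u}$ for the same average with argument $i$ fixed to $u$.

Let $g=\sum_{I\subseteq[n]}g_I$ be the orthogonal decomposition of Hoeffding (1948). The pool averages $\hat g_I$ are orthogonal, and $\mathbb E\hat g_I^2=(B')^{-|I|}\mathbb Eg_I^2$. For $B'=2$ and an independent $u\sim\mu$, the same expansion gives

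$$\sum_i\mathbb E(\hat g^{i,u}-\hat g)^2=\frac32\sum_I|I|\,2^{1-|I|}\,\mathbb Eg_I^2\le2\,\mathbb Eg.\tag{6}$$

**Lemma 8 (Averaging or one helpful example).** *If $\mathbb Eg\ge1/(2k)$, then at least one of the following holds.*

1. *With pools of size $B$, $\mathbb P\{\hat g\ge1/(8k)\}\ge1/2$.*
2. *For some $\beta\in[\theta,1]$, the sets $U_i=\{u:\mathbb E[g\mid u_i=u]\ge\beta\}$ satisfy $\sum_i\mu(U_i)\ge1/(16\beta k\ln k)$.*

*Proof.* Scale $g$ down so that its mean is $\psi=1/(2k)$. Let $g_i(u)=\mathbb E[g\mid u_i=u]-\psi$. Split it as $a_i+b_i$, where $b_i=g_i\mathbf 1\{g_i\ge\theta\}$.

We have $b_i\le\sum_\beta2\beta\,\mathbf 1\{g_i\ge\beta\}$, where $\beta$ ranges over the at most $\ln k$ values $\theta,2\theta,4\theta,\ldots$ in $[\theta,1]$. So the second alternative holds if $\sum_i\mathbb Eb_i>\psi/4$. Assume from now on that $\sum_i\mathbb Eb_i\le\psi/4$.

Set $v=\sum_i\mathbb Ea_i^2$ and $S=\sum_i(a_i(u_i)-\mathbb Ea_i)$. Then $\mathbb E[gS]=v$. Each summand of $S$ is at most $2\theta$ in absolute value, so $\ln\mathbb Ee^{\lambda S}\le\lambda^2v$ for $\lambda=1/(2\theta)$. Jensen's inequality under the density $g/\psi\le2k$ gives

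$$\frac{\lambda v}\psi\le\ln\mathbb E\Big[\frac g\psi e^{\lambda S}\Big]\le\ln(2k)+\lambda^2v.$$

Since $\lambda\psi\le1/2$, it follows that $v\le4\theta\psi\ln(2k)$.

Dropping the nonnegative terms $b_i$ yields

$$\hat g\ge\psi+\frac1B\sum_i\sum_{u\in\text{pool }i}a_i(u)+\sum_{|I|\ge2}\hat g_I.$$

The right side has mean at least $3\psi/4$ and variance at most $v/B+\psi/B^2\le\psi^2/8$. By Chebyshev's inequality it is at least $\psi/4$ with probability at least $1/2$. □

### 5.3 One list that nearly contains every candidate

The next lemma adapts the label-space reduction of Cohen et al. (2026). Thresholding the weights makes the width independent of the number of candidates.

**Lemma 9 (Aggregation).** *Let $\mathcal F$ be a finite family of lists of width at most $\Lambda$. From $M$ examples one can learn a list $\Gamma$ of width at most $k\Lambda$ such that every $F\in\mathcal F$ satisfies*

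$$\mathbb E\,P(F\setminus\Gamma)\le\frac{\log_2|\mathcal F|}M+\frac2k.$$

*Proof.* Start with unit weights on $\mathcal F$. At step $t$, let $\Gamma_t$ contain the examples covered by at least a $1/k$ fraction of the weight. Its width is at most $k\Lambda$. If the next example $z_t$ is outside $\Gamma_t$, double the weight of every list containing it.

Each step multiplies the total weight by at most $1+1/k$. Hence $z_t\in F\setminus\Gamma_t$ happens at most $\log_2|\mathcal F|+2M/k$ times. Output $\Gamma_t$ for a uniformly random $t\in[M]$. □

### 5.4 Accuracy at most test points

*Proof of Theorem 2(b).* Put $\eta=1/(6r)$. For one factor, we construct a learner that uses $O_r(n\sqrt k\ln^2k)$ examples and has the following property.

> $(*)$ For every realizable $P$, each $z=(x,y)$ outside a set of $P$-mass at most $3\eta$ is predicted correctly with probability at least $2k^{-7}$.

This suffices. Run these learners on independent samples, one for each factor. At least half of the product examples avoid all $r$ exceptional sets, and each of those is predicted correctly with probability at least $(2k^{-7})^r$.

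Let $f(u_1,\dots,u_n;z)$ be the probability that the weak learner, trained on $u_1,\dots,u_n$, predicts $y$ at $x$.

*Ideal reweightings.* The following sequence depends on $P$ and is used only in the analysis. Put $\rho=\eta/(4k)$ and let $A_1$ contain all examples. While $P(A_t)\ge\eta$, let $w_t$ equal $1$ on $A_t$ and $\rho$ elsewhere, and let $P_t$ be proportional to $w_tP$. Then $P_t$ is realizable and

$$\rho P\le P_t\le P/\eta.$$

Define

$$Z_t=\{z\in A_t:\mathbb E_{P_t^n}f(\cdot\,;z)\ge1/(2k)\},\qquad A_{t+1}=A_t\setminus Z_t.$$

Since $P_t(A_t^c)\le1/(4k)$, the weak guarantee forces $P_t(Z_t)\ge1/(4k)$. Thus $P(Z_t)\ge\rho$. The process stops within $T=1/\rho=24rk$ rounds, and the sets $Z_t$ cover all but $\eta$ of the mass.

*Advice.* To obtain pools of size $B'$, draw $2B'n/\eta$ examples. An advice string assigns each example a level in $\{0,\dots,T\}$. In round $t$, the first $B'n$ examples of level at least $t$ fill the pools. If there are too few, that round is skipped. The number of advice strings is $\exp(O_r(B'n\ln k))$.

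The *true advice* draws an independent uniform $\omega\in[0,1]$ for each example $u$. It assigns $u$ the number of executed rounds $t$ with $\omega\le w_t(u)$. The weights are nonincreasing in $t$, so round $t$ performs rejection sampling from $P_t$. By (3), the pools of an executed round are filled with probability at least $1/2$. Given this event, their entries are independent draws from $P_t$.

*First family.* Use pools of size $B$. To each advice string associate the list of all $z$ for which $\hat f(z)\ge1/(8k)$ in some round. Its width is at most $8kT\le k^5$. These lists form a family $\mathcal F_1$, and $F_1^*$ denotes the one given by the true advice. Suppose $z\in Z_t$ and $f(\cdot\,;z)$ satisfies the first alternative of Lemma 8 under $P_t$. Then

$$\mathbb P\{z\in F_1^*\}\ge p_1:=1/4.$$

*Second family.* Use a new sample and pools of size two. Also draw samples $Q_1,\dots,Q_n$ of $B$ examples each from $P$. These receive no advice. To each advice string associate the list of all $z$ such that $\hat f^{i,u}(z)\ge\theta/2$ for some round, some $i$, and some $u\in Q_i$. At any instance with more than $k^5$ listed labels, delete them all. Call the resulting family $\mathcal F_2$ and its true member $F_2^*$.

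Deletion is unlikely under the true advice. Fix $x$ and a round with filled pools. At most $4/\theta$ labels have $\hat f\ge\theta/4$. Every other listed label has $(\hat f^{i,u}-\hat f)^2\ge\theta^2/16$ for some $i$ and $u\in Q_i$. Sum (6) over the labels and use $P\le P_t/\rho$. The expected number of these other labels is at most $32B/(\rho\theta^2)$. Over all rounds, the expected list size at $x$ is $O_r(k^{7/2}\ln k)\le k^4$. So deletion at $x$ has probability at most $1/k$.

Now suppose $z\in Z_t$ satisfies the second alternative, at level $\beta$. Since $P\ge\eta P_t$, some $Q_i$ meets $U_i$ with probability at least

$$1-\exp(-16\eta\theta/\beta)\ge\eta\theta/\beta.$$

Fix such an $i$ and $u$. Given filled pools, $\hat f^{i,u}(z)\in[0,1]$ has mean at least $\beta$. It is therefore at least $\beta/2$ with probability at least $\beta/2$. Hence

$$\mathbb P\{z\in F_2^*\}\ge\frac{\eta\theta}4-\frac1k\ge p_2:=\frac{\eta\theta}8.$$

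*Removing the advice.* The learner can build both families without knowing $P$. The first has long advice and constant success probability. The second has short advice and success probability of order $k^{-1/2}$. For both $e=1$ and $e=2$,

$$\frac{\log_2|\mathcal F_e|}{p_e}=O_r(n\sqrt k\ln^2k).$$

Apply Lemma 9 to each family with $O_r(n\sqrt k\ln^2k)$ fresh examples. We obtain lists $\Gamma_e$ of width at most $k^6$ with $\mathbb E\,P(F_e^*\setminus\Gamma_e)\le\eta p_e/2$. By Markov's inequality, $\mathbb P\{z\in F_e^*\setminus\Gamma_e\}\le p_e/2$ for all $z$ outside a set of mass at most $\eta$.

Thus every $z$ outside a set of mass at most $3\eta$ lies in $\Gamma_1\cup\Gamma_2$ with probability at least $p_2/2$. A uniformly random entry of this list is correct with probability at least $p_2/(4k^6)\ge2k^{-7}$. This proves $(*)$. □

## 6 What the full product accuracy costs

For two factors, collapse ends and the limit (1) is approached at nearly the same sample size. For many factors these two events separate.

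**Theorem 10 (Many factors).** *Fix $\varepsilon\in(0,1)$ and an integer $r\ge64/\varepsilon^2$. For all sufficiently large $k$ and every $n\ge k$, there is an $(n,k)$-saturated class $\mathcal H$ with finitely many labels such that*

$$\gamma_m(\mathcal H^r)\le k^{-(1+\varepsilon/4)r}\qquad\text{whenever }m\le nk^{1-\varepsilon}.$$

The worst-case overhead for reaching a constant fraction of $k^{-r}$ therefore has exponent between

$$\max\Big\{\frac12,\,1-\frac8{\sqrt r}\Big\}\qquad\text{and}\qquad1-2^{1-r}.$$

In particular, no exponent below one works for all $r$. Also, the $7$ in Theorem 2(b) cannot be replaced by $1$ for all $r$.

The construction gives each factor many ways to copy a label. In almost every coordinate of a test example only one of them works, and a secret key says where to look for it. Moment matching ensures that an example reveals nothing about the key unless it takes part in many collisions. Appendix A contains the proof.

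## 7 Related work and discussion

**Direct sums.** Hanneke et al. (2024) posed the product questions. Dewasurendra (2026) proved the limit (1) and the fixed-marginal identity, and is the closest work to ours. More et al. (2026) show that the agnostic rate of one factor does not determine the rate of its powers. Ben-David and Blais (2025) prove direct-product theorems for query complexity, where the resource is a query budget. To our knowledge, the sample overhead of weak learning under products had not been determined.

**Weak and list learning.** Charikar and Pabbaraju (2023) characterize list learnability, and Pabbaraju (2026) determines its optimal sample complexity in terms of list-DS dimension. Brukhim et al. (2023) identify optimal weak accuracy with $1/K(\mathcal H)$. For binary advantage $\gamma$, Blanc et al. (2024) show that strong learning costs a factor of order $1/\gamma$ in samples, and about $1/\gamma^2$ over smooth distributions. Our threshold lies well before the point where the factors can be list-learned in the worst case.

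**Techniques.** Lemma 7 combines boosting by filtering (Schapire, 1990) with the initial-hint procedure of Brukhim et al. (2023). Lemma 8 is inspired by the booster arguments of Friedgut and Bourgain (Friedgut, 1999). Its variance estimate is a version of the level-one inequality; see Impagliazzo et al. (2014). Enumerating runs of a learner to form a finite family follows Hopkins et al. (2022) and Cohen et al. (2026). Section 4.3 uses a Johnson-type counting bound. Appendix A uses moment matching for collision statistics, as in Raskhodnikova et al. (2009).

**Limitations.** The threshold has logarithmic gaps, and the exact exponent in Section 6 remains open for $r\ge3$. The lower bounds assume $n\ge k$, and their classes depend on the parameters. The learner of Theorem 2(b) is computationally inefficient, and its exponent $7$ is not optimized.

## 8 Conclusion

Weak accuracies multiply in the limit, but optimal accuracy on each factor can coexist with exponentially small accuracy on the product. For any fixed number of factors, this collapse can persist until the sample has grown by about $\sqrt k$, and no further. Two factors then recover the full product of their accuracies. With many factors, full recovery can require an overhead of almost $k$.

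## A Proof of the many-factor lower bound

Notation is local to this appendix, and constants may depend on $\varepsilon$ and $r$. Fix a prime $\pi>r$ and set

$$t=\lceil8/\varepsilon\rceil,\qquad\eta=1/\pi,\qquad J=\lceil k^{\varepsilon/2}\rceil,\qquad q=k^{3r},\qquad M=\lceil k^{1-3\varepsilon/4}\rceil.$$

### A.1 Patterns that conceal a row

A *mode* is an element of $[J]\times[s]$, and its first coordinate is its *row*. Let $E_i$ be the law of a uniformly random singleton in row $i$.

**Lemma 11.** *There is an integer $s$, depending only on $t$ and $\eta$, such that for every $J$ there are laws $U,V_1,\dots,V_J$ on sets of modes with two properties.*

1. *Each produces at least $J/4$ modes, except with probability $e^{-\Omega(J)}$.*
2. *For every $i$, the laws $(1-\eta)E_i+\eta V_i$ and $U$ have the same marginal on any $t$ modes.*

*Proof.* For $0\le a\le b\le1$, define $Q^i_{a,b}$ as follows. Give row $i$ intensity $a$, and give the other rows independent uniform intensities in $[0,b]$. Include each mode independently with the intensity of its row.

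Fix a set with $\alpha$ modes in row $i$ and $\beta$ modes elsewhere. Under $Q^i_{a,b}$ they are all included with probability $\omega a^\alpha b^\beta$. Here $\omega$ does not depend on $(a,b)$, and $\omega=1$ if $\beta=0$. Under $E_i$ the probability is $\omega e_{\alpha\beta}$, where $e_{00}=1$, $e_{10}=1/s$, and all other $e_{\alpha\beta}$ vanish.

Let $\sigma$ be the law of $(a,b)$ when $b$ is uniform on $[1/2,1]$ and $a$ is uniform on $[0,b]$. Define $\sigma_0$ in the same way with $b=1/s$. Let $U$ be the mixture of $Q^i_{a,b}$ under $(1-\eta)\sigma_0+\eta\sigma$. It does not depend on $i$.

The monomials of degree at most $t$ have a nonsingular Gram matrix under $\sigma$. So there is a unique polynomial $\varphi$ of degree at most $t$ with

$$\eta\int\varphi\,a^\alpha b^\beta\,d\sigma=(1-\eta)\Big(\frac{s^{-\alpha-\beta}}{\alpha+1}-e_{\alpha\beta}\Big)\qquad(\alpha+\beta\le t).$$

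The right side is zero for $\alpha=\beta=0$ and is $O(1/s)$ otherwise. For large $s$, therefore, $(1+\varphi)\sigma$ is a probability measure. Let $V_i$ be the mixture of $Q^i_{a,b}$ under it.

The displayed equations match all inclusion probabilities of at most $t$ modes, which proves the second property. Given $b\ge1/s$, the rows other than $i$ are independent, and each has expected size at least $1/2$. Hoeffding's inequality proves the first. □

### A.2 The factors

Let $N=\lfloor c_0k/\ln k\rfloor$ for a small constant $c_0$. Apply Lemma 4 with $Z=[q]$ and $\mathcal K=[J]^r$. Both $\ell$ and the decoder's sample size are $O(\ln k)$, so the hypothesis holds for large $k$.

We first define a class $\mathcal G_j$ for each $j\in[r]$. An instance is a pair $(z,e)$, where $z\in Z$ and $e$ assigns an element $e_\mu\in\mathbb Z_q$ to each mode $\mu$. A concept is specified by a key $\kappa$, a function $y:Z\to\mathbb Z_q$, and pads $v_{\mu,1},\dots,v_{\mu,N}\in\mathbb Z_q$ for each mode.

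Mode $\mu$ *works* at $(z,e)$ if $e_\mu-y(z)$ is one of its pads. The instance is *dense* if at least $J/4$ modes work. It is *keyed* if $\chi_\kappa(z)\ne j$ and some mode in row $\kappa_j$ works. Dense and keyed instances have label $y(z)$. All others have label $\bot$.

Given one example $((z',e'),y')$ with $y'\ne\bot$, *rule $\mu$* predicts $e_\mu-e'_\mu+y'$. Let $\alpha_\mu$ be the mass of instances where $\mu$ works and the label is not $\bot$. The rule is correct when the training and test instances are both of this kind and share a pad. Its accuracy is thus at least $\alpha_\mu^2/N$.

Every realizable distribution falls under one of four cases.

1. If label $\bot$ has mass at least $1/(16r)$, predict $\bot$.
2. If dense instances have mass at least $1/(16r)$, the average of $\alpha_\mu$ is at least $1/(64rs)$. A random rule has accuracy $\Omega(1/N)$.
3. If the law of $z$ is not $N$-spread, then $N+1$ labels carry at least half of the mass. Copying one training label has accuracy $\Omega(1/N)$.
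4. Otherwise keyed instances have mass at least $1-1/(8r)$. Lemma 4 recovers $\kappa$ with probability $\Omega(1/\ln k)$. A random rule from row $\kappa_j$, run on a fresh example, then has accuracy at least $1/(4s^2N)$.

Mixing these strategies gives accuracy $\Omega(1/(N\ln k))$ from $n_0=O(\ln k)$ examples. The implied constant does not depend on $c_0$. Choose $c_0$ so that the accuracy is at least $2/k$.

Let $\mathcal H_j$ have $B=\lfloor n/(2n_0)\rfloor$ disjoint copies of this domain, called blocks, with an arbitrary concept of $\mathcal G_j$ on each. Run the learner on the first $n_0$ examples in the test point's block. By (3), its accuracy is at least $(2/k)(1-Bn_0/n)\ge1/k$. So $\mathcal H_j$ is $(n,k)$-weak.

### A.3 The hard experiment

Each product example uses one uniformly random block in all coordinates. Blocks have independent priors, so only examples in the test block are informative. Since $m/B=O(k^{1-\varepsilon}\ln k)$, fewer than $M$ training examples land there, except with probability $2^{-M}$. It suffices to analyze one block with $M-1$ training examples and one test example.

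Draw a uniform common key $\kappa$. Draw the functions $y_j$ and the pads $v_{j,\mu,a}$ independently and uniformly. Generate each example as follows.

1. Draw a common uniform $z\in Z$ and a uniform monic polynomial $\Pi$ of degree $t$ over $\mathbb F_\pi$.
2. Independently for each factor $j$, draw a set of *active* modes. Use $U$ if $j=\chi_\kappa(z)$. For other $j$, use $V_{\kappa_j}$ if $\Pi(j)=0$ and $E_{\kappa_j}$ if not. In the last case, call $j$ *sparse*.
3. For each position $(j,\mu)$, draw a uniform index $a\in[N]$. Set $e_{j,\mu}=y_j(z)+v_{j,\mu,a}$ if the position is active. Otherwise draw $e_{j,\mu}$ uniformly.

At least $r_0=r-t-1$ factors are sparse. The values $\Pi(j)$ are $t$-wise independent and uniform. By Lemma 11, the activity bits at any $t$ positions therefore have a law that does not depend on $(\kappa,z)$.

Except with probability $O(k^{-2r})$, the $M$ values of $z$ are distinct and no label is $\bot$. At this cost we may treat all labels as independent uniform elements of $\mathbb Z_q$, and we do so below.

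### A.4 Bounding the accuracy

*The key stays hidden.* We claim that every guess $\hat\kappa$ computed from all $M$ labeled examples satisfies

$$\mathbb P\{\hat\kappa_j=\kappa_j\text{ for at least }r_0\text{ values of }j\}\le2^{r+1}J^{-r_0}.\tag{7}$$

Condition on all indices and all values of $z$. These are independent of $\kappa$. Let $O_i$ be the set of positions at which example $i$ has the same index as another example. Outside $O_i$, the differences $e_{j,\mu}-y_j$ are fresh uniform variables, whether or not the position is active. So the examples depend on $\kappa$ only through the activity bits on the sets $O_i$.

The bits of examples with $|O_i|\le t$ are independent of $\kappa$. The remaining bits number $R=\sum_i|O_i|\mathbf 1\{|O_i|>t\}$. They raise the success probability of a guess by a factor of at most $2^R$. A blind guess succeeds with probability at most $2^rJ^{-r_0}$, so it remains to prove $\mathbb E2^R\le2$.

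Let $o_i^-$ and $o_i^+$ count the positions where example $i$ shares an index with an earlier or a later example, respectively. Put $R^\pm=\sum_io_i^\pm\mathbf 1\{o_i^\pm>t/2\}$. Then $R\le2R^-+2R^+$. Given the earlier indices, $\mathbb P\{o_i^-=d\}\le(rJsM/N)^d$. By Cauchy–Schwarz and symmetry,

$$\mathbb E2^R\le\mathbb E16^{R^-}\le\Big(1+\sum_{d>t/2}(16rJsM/N)^d\Big)^M.$$

Here $JM/N=O(k^{-\varepsilon/4}\ln k)$ and $t/2\ge4/\varepsilon$. The inner sum is at most $k^{-1}(\ln k)^{O(1)}=o(1/M)$. This proves (7).

*A correct prediction locates the key.* Fix a deterministic learner, with predictions $\hat y_j\in\mathbb Z_q$ at the test instance. Let $S$ be the set of sparse factors of the test example. For $j\in S$, let $\mu_j$ be the active mode and $a_j$ its index. We may generate this coordinate by first drawing the vector $e_j$ uniformly and then setting $y_j=e_{j,\mu_j}-v_{j,\mu_j,a_j}$. The indices $a_j$ are then independent of the pads, the key, and everything the learner sees.

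Say that mode $\mu$ *explains* a label $y$ in factor $j$ if $e_{j,\mu}-y=e'_{j,\mu}-y'_j$ for some training example. Let $\hat\kappa_j$ be the row of the first mode that explains $\hat y_j$, or $1$ if there is none. We exclude three events.

1. Two pads at the same position coincide.
2. For some $j\in S$, the value $e_{j,\mu_j}-\hat y_j$ equals a pad at $(j,\mu_j)$ that was not used in training.
3. For some $j\in S$, two different modes explain the same label.

For $j\in S$, unused pads are independent of the learner's view, and the entries of $e_j$ are uniform and independent of the training sample. A union bound gives the three events total probability $O(k^4/q)=O(k^{-2r})$. None of them depends on $(a_j)_{j\in S}$.

Outside these events, a correct prediction forces $\mu_j$ to be the only mode explaining $\hat y_j$, for every $j\in S$. Hence $\hat\kappa_j=\kappa_j$ on $S$. It also forces each $a_j$ to take one specified value, which has conditional probability $N^{-|S|}$. By (7), the accuracy is at most

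$$2^{r+1}(NJ)^{-r_0}+O(k^{-2r}).$$

Finally, $NJ=\Omega(k^{1+\varepsilon/2}/\ln k)$ and $(1+\varepsilon/2)(t+1)\le15/\varepsilon<\varepsilon r/4$. Thus $(1+\varepsilon/2)r_0>(1+\varepsilon/4)r$, and the accuracy is at most $k^{-(1+\varepsilon/4)r}$ for large $k$. Lemma 6 completes the proof of Theorem 10. □
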